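# Moreau-Yosida regularization without constraint qualification: sharp error estimates and parameter adjustment for distributed elliptic control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear-quadratic elliptic control problems with homogeneous Dirichlet conditions, controls acting on the whole domain, and pointwise state bounds of class $C^3$ are studied. No constraint qualification is imposed: the bounds may touch each other and the boundary data, and a measure-valued multiplier need not exist. On Lipschitz domains of any dimension, the Moreau-Yosida regularized controls converge with order $\gamma^{-1/8}$. For linear finite elements on quasi-uniform meshes of smooth or convex polyhedral domains in two and three dimensions, the overall error is $O(\gamma^{-1/8}+\gamma^{1/2}h^2)$, so that $\gamma=h^{-16/5}$ gives the order $h^{2/5}$. A planar example shows that both orders are sharp in the worst case, and that convergence can fail unless $\gamma h^4\to0$. Under a standard maximum norm estimate, the optimal order $h^{1/2}$ holds up to logarithms for all $\gamma\ge h^{-4}$ if the bounds are separated from each other or are slightly widened.

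**Mathematics Subject Classification (2020):** 49M25, 49K20, 49J40, 65N15, 65N30

**Keywords:** Elliptic optimal control, state constraints, failure of the Slater condition, Moreau-Yosida regularization, sharp error estimates.

## 1 Introduction

This paper deals with the Moreau-Yosida regularization [14] of pointwise state constraints when there is no Slater point. Assuming such a point, Hintermüller and Hinze [13] estimated the regularization and discretization errors and balanced them by coupling the regularization parameter $\gamma$ to the mesh size $h$. Their second numerical example has no Slater point, because the bound coincides with the Dirichlet data. Their estimates nevertheless appeared to hold, and they left the analysis of this situation open.

We carry out this analysis for controls acting on the whole domain and arbitrary compatible bounds of class $C^3$. The estimate for the regularization error survives, and its exponent in two dimensions turns out to be the sharp one without constraint qualification. The estimate for the discretization error does not survive in general. Taking $\gamma$ too large can destroy convergence, and a different parameter rule is needed.

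To fix the setting, let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let

$$Ay:=-\sum_{i,j=1}^d\partial_{x_j}(a_{ij}y_{x_i})+a_0y$$

be uniformly elliptic, with coefficients $a_{ij}=a_{ji}$ and $a_0\ge0$ that are smooth in $\bar\Omega$. Its bilinear form is $a(\cdot,\cdot)$, and $\mathcal Gf\in H_0^1(\Omega)$ is the solution of $Ay=f$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $t^\pm=\max(\pm t,0)$. Let $\alpha>0$, $y_0\in L^2(\Omega)$, and let $b_\pm\in C^3(\bar\Omega)$ satisfy

$$b_-\le b_+\ \text{ in }\Omega,\qquad b_-\le0\le b_+\ \text{ on }\partial\Omega. \tag{1.1}$$

We consider the problem

$$\min_{w\in L^2(\Omega)}J(w):=\tfrac12\|\mathcal Gw-y_0\|^2+\tfrac\alpha2\|w\|^2\quad\text{subject to}\quad b_-\le\mathcal Gw\le b_+\ \text{ a.e. in }\Omega. \tag{1.2}$$

Condition (1.1) is clearly necessary for feasibility, and we shall see that it is sufficient. The unique solution is denoted by $u$, and $y=\mathcal Gu$. For $d\le3$, a single upper bound is included by taking for $b_-$ a negative constant that the states never reach. With

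$$m:=\tfrac12(b_++b_-),\qquad g:=\tfrac12(b_+-b_-)\ge0,$$

the constraint reads $|y-m|\le g$. The Slater condition, which we do not assume, requires $|\mathcal G\hat u-m|\le g-\tau$ for some control $\hat u$ and some $\tau>0$.

For $\gamma\ge1$ and $0\le\eta\le1$ the regularized problem is

$$\min_{w\in L^2(\Omega)}J^{\gamma,\eta}(w):=J(w)+\tfrac\gamma2\|v_\eta(\mathcal Gw)\|^2,\qquad v_\eta(z):=(z-b_+-\eta)^+-(b_--\eta-z)^+. \tag{1.3}$$

Its solution is $u^{\gamma,\eta}$, with state $y^{\gamma,\eta}$. The usual regularization has $\eta=0$, in which case we drop the index $\eta$. A positive $\eta$ widens the bounds and corresponds to the negative shift $\bar\lambda=-\gamma\eta$ in the notation of [13].

For one bound, $d=2,3$, and under the Slater condition, Theorem 3.5 of [13] bounds the discretization error by $Ch^{1-d/4}$ uniformly in $\gamma$. The most favorable form of estimate (3.21) there gives the regularization error $O(\gamma^{-1/8})$ for $d=2$ and $O(\gamma^{-1/10})$ for $d=3$.

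The paper proceeds as follows. In Section 2 we prove, in every dimension and under (1.1) alone, that

$$\|u-u^\gamma\|\le C\gamma^{-1/8},\qquad \|v_0(y^\gamma)\|\le C\gamma^{-5/8}.$$

The constant depends on the bounds only through their $C^3$ norms. Nothing is assumed about the active sets or the zero set of $g$. In Section 3, for $d=2,3$ and smooth or convex polyhedral $\Omega$, we show that the finite element solutions satisfy

$$\|u-u_h^\gamma\|\le C\big(\gamma^{-1/8}+\gamma^{1/2}h^2\big).$$

Under the maximum norm estimate (3.5), the second term can be replaced by $h^{1/2}|\log h|^2$ if $b_-<b_+$ in $\bar\Omega$. For arbitrary bounds it can then be replaced by $h^{1/2}|\log h|^{1/2}$, provided that $\eta$ is a suitable multiple of $h^2|\log h|^2$. In Section 4 we give an example on the unit square for which the exponents $1/8$ and $1/2$ cannot be improved. On one family of meshes, no choice of $\gamma$ gives a better order than $h^{2/5}$. On another, $u_h^\gamma$ converges if and only if $\gamma\to\infty$ and $\gamma h^4\to0$.

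We close with the related work. Under the Slater condition, the regularization rates of [13] were improved in [15], and the finite element rates of [8] were improved to $h|\log h|$ for regular data in [6]. These results use the bound on the mass of the multipliers which a Slater point provides [5]. That bound is false in our setting. Christof and Vexler [7] dispense with Slater points for parabolic problems, under a compatibility condition between the bound and the operator. For a plate between two obstacles, Caffarelli, Friedman and Torelli [4] proved interior $C^{1,1}$ regularity and showed that $C^2$ regularity can fail.

If $b_-\equiv b_+$, then (1.3) with $\eta=0$ is a linear Tikhonov regularization. In that case the rate follows from a source condition, and $\gamma h^4\to0$ is the familiar requirement for a perturbed operator [10]. Our main result says that no pair of $C^3$ bounds has a worse rate. To our knowledge, no rate was known for (1.2) in this generality. The new ingredient is Theorem 2.3, which bounds the growth of the multiplier mass and takes the place of a constraint qualification.

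Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\Omega$, $A$, $\alpha$, $\|y_0\|$, $\|b_\pm\|_{C^3}$ and the constants of the mesh family.

## 2 Analysis of the regularized problem (1.3)

Let $k\ge0$ be the least constant with $Ab_+\ge-k$ and $Ab_-\le k$ in $\Omega$. For $z\in H^1_0(\Omega)$ and $v=v_\eta(z)$ we have $v^\pm\in H_0^1(\Omega)$ by (1.1). Since $z=v+b_++\eta$ where $v>0$, and $z=v+b_--\eta$ where $v<0$,

$$a(z,v)=a(v,v)+(A(b_++\eta),v^+)-(A(b_--\eta),v^-)\ge a(v,v)-k\|v\|_{L^1}. \tag{2.1}$$

Feasibility now follows by a classical argument for obstacle problems, compare [3]. The minimizer of $\frac12a(z,z)+\frac\gamma2\|v_0(z)\|^2$ over $H_0^1(\Omega)$ solves $Az=-\gamma v_0(z)$, so (2.1) gives $\|Az\|=\gamma\|v_0(z)\|\le k|\Omega|^{1/2}$. Every weak limit of $Az$ as $\gamma\to\infty$ is therefore feasible for (1.2). In particular $J(u)\le C$.

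We abbreviate

$$v=v_\eta(y^{\gamma,\eta}),\qquad\lambda=\lambda^{\gamma,\eta}=\gamma v,\qquad f=y_0-y^{\gamma,\eta}.$$

From $J^{\gamma,\eta}(u^{\gamma,\eta})\le J(u)$ we get

$$\|u^{\gamma,\eta}\|+\|f\|+\gamma^{1/2}\|v\|\le C. \tag{2.2}$$

The optimality condition is $\alpha u^{\gamma,\eta}+\mathcal G(\lambda-f)=0$. Thus $u^{\gamma,\eta}\in H_0^1(\Omega)$ and

$$(\lambda,\phi)=(f,\phi)-\alpha\,a(u^{\gamma,\eta},\phi)\qquad\forall\phi\in H_0^1(\Omega). \tag{2.3}$$

Our first lemma is a global, penalized counterpart of Frehse's $H^3$ estimate [11].

**Lemma 2.1.** *For all $\gamma\ge1$ and $0\le\eta\le1$,*

$$\|u^{\gamma,\eta}\|_{H^1}^2+\gamma\|v\|_{H^1}^2+\|\lambda\|_{H^{-1}}^2+\gamma^{-1/2}\|\lambda\|^2\le C\big(1+k\|\lambda\|_{L^1}\big).$$

*Proof.* By (2.1), the state equation, and (2.3) with $\phi=u^{\gamma,\eta}$,

$$\gamma a(v,v)-k\|\lambda\|_{L^1}\le(u^{\gamma,\eta},\lambda)=(f,u^{\gamma,\eta})-\alpha\,a(u^{\gamma,\eta},u^{\gamma,\eta}).$$

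Together with (2.2) this bounds the first two terms. The third is then bounded by (2.3), and the fourth by $\|\lambda\|^2=\gamma(\lambda,v)\le\gamma\|\lambda\|_{H^{-1}}\|v\|_{H^1}$. $\square$

It remains to estimate $\|\lambda\|_{L^1}$. Let $\delta\in C^\infty(\Omega)$ be a regularized distance [19, Chapter VI], so that

$$c\operatorname{dist}(\cdot,\partial\Omega)\le\delta\le\operatorname{dist}(\cdot,\partial\Omega),\qquad|\nabla\delta|+\delta|\nabla^2\delta|\le C.$$

Since $\Omega$ is Lipschitz, we have $|\{\delta\le t\}|\le Ct$, and Hardy's inequality holds. Thus

$$\int_{\{\delta\ge t\}}\delta^{-j}\le Ct^{1-j}\quad(j=2,6),\qquad\|\phi/\delta\|\le C\|\phi\|_{H^1}\quad\forall\phi\in H_0^1(\Omega). \tag{2.4}$$

For $0<\varepsilon\le1$ we set

$$\beta:=g+\varepsilon^2,\qquad r:=\min\Big\{\delta,\ \Big(\frac{\beta}{|\nabla^2g|}\Big)^{1/2},\ \beta^{1/3}\Big\},\qquad\Omega_1:=\{\beta\le2\delta^2\}.$$

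The middle entry is omitted where $\nabla^2g=0$. The function $r$ is a length scale on which the widened gap $\beta$ is roughly constant.

**Lemma 2.2.** *In $\Omega$ we have*

$$|\nabla\beta|\le C\beta r^{-1},\qquad|\nabla^2\beta|\le\beta r^{-2},\qquad r\ge c\min\{\delta,\beta^{1/2}\}. \tag{2.5}$$

*In $\Omega_1$ we have $r^2\ge c\beta\ge c\varepsilon^2$, and*

$$\int_{\Omega_1}\beta r^{-4}\le C\varepsilon^{-1}. \tag{2.6}$$

*Proof.* We argue as for Glaeser's inequality [12]. Since $g\ge0$ and $r\le\delta$, a Taylor expansion over the distance $r$ in the direction of $-\nabla g$ gives

$$0\le g-r|\nabla g|+\tfrac12r^2|\nabla^2g|+Cr^3\le C\beta-r|\nabla g|.$$

This is the first bound in (2.5). The second holds by definition, and the third holds because $\beta$ and $\nabla^2g$ are bounded.

In $\Omega_1$ it follows that $r^2\ge c\beta$. Hence $|\nabla g|^2\le C\beta$, and so $\beta\ge c(\varepsilon^2+|\nabla g|^2)$ there. Writing $g_i=\partial_{x_i}g$, we obtain in $\Omega_1$

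$$\beta r^{-4}\le\beta\delta^{-4}+\frac{|\nabla^2g|^2}{\beta}+\beta^{-1/3}\le2\delta^{-2}+C\sum_{i=1}^d\frac{|\nabla g_i|^2}{\varepsilon^2+g_i^2}+\varepsilon^{-2/3}.$$

As $\delta\ge\varepsilon/\sqrt2$ in $\Omega_1$, the first term is handled by (2.4). For the second, integration by parts yields

$$\int_\Omega\frac{\varepsilon|\nabla g_i|^2}{\varepsilon^2+g_i^2}=\int_\Omega\nabla g_i\cdot\nabla\arctan\frac{g_i}\varepsilon\le\frac\pi2\big(\|\Delta g_i\|_{L^1(\Omega)}+\|\nabla g_i\|_{L^1(\partial\Omega)}\big)\le C.$$

This proves (2.6). $\square$

We now come to the central estimate.

**Theorem 2.3.** *There is a constant $K\ge1$ such that for all $0<\varepsilon\le1$ the multiplier $\mu_\varepsilon:=\lambda^{\gamma,\eta}$ belonging to $\gamma=K\varepsilon^{-4}$ and $\eta=\varepsilon^2$ satisfies*

$$\|\mu_\varepsilon\|_{L^1}\le C\varepsilon^{-1},\qquad\|\mu_\varepsilon\|\le C\varepsilon^{-3/2}.$$

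*Proof.* Until $K$ is fixed, all constants are independent of $K$. Put

$$u_\varepsilon:=u^{\gamma,\eta},\quad z:=y^{\gamma,\eta}-m,\quad\theta:=\max\{-1,\min\{1,z/\beta\}\},\quad\Lambda:=\varepsilon^{-1}+\|\lambda\|_{L^1}.$$

Then $z\in H^2_{\rm loc}(\Omega)$ and

$$Az=u_\varepsilon-Am,\qquad z=\beta\theta+v,\qquad\lambda\theta=|\lambda|,\qquad\lambda z\ge\beta|\lambda|.$$

By (2.2) we have $\|v\|\le C\varepsilon^2$, and therefore $\|z/\beta\|+\|Az\|\le C$. Lemma 2.1 gives

$$\|u_\varepsilon\|_{H^1}+\|\lambda\|_{H^{-1}}+\varepsilon^{-2}\|v\|_{H^1}\le C\Lambda^{1/2},\quad\|\lambda\|^2\le CK^{1/2}\varepsilon^{-2}\Lambda,\quad\|v\|^2\le CK^{-3/2}\varepsilon^6\Lambda. \tag{2.7}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. We estimate $|\lambda|$ on three sets which together cover $\Omega$.

*Step 1: the set $\{\beta\le\delta^2\}$.* Let $\sigma:=\chi(\beta/\delta^2)\beta^{-1/4}$. This function belongs to $C_c^2(\Omega)$ and is supported in $\Omega_1$. By (2.5) and $r\le\delta$,

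$$|\nabla^j\sigma|\le C\beta^{-1/4}r^{-j},\qquad j=0,1,2.$$

We insert $\phi=\sigma^4z$ in (2.3) and use $u_\varepsilon=Am+Az$. This gives

$$\int_{\{\beta\le\delta^2\}}|\lambda|\le(\lambda,\phi)=(f,\phi)-\alpha\,a(Am,\phi)-\alpha(Az,A\phi). \tag{2.8}$$

For every Lipschitz function $\omega$ with compact support in $\Omega$, testing $Az$ with $\omega^2z$ yields the Caccioppoli inequality

$$\|\omega\nabla z\|^2\le C\int_\Omega\omega^2|z||Az|+C\|z\nabla\omega\|^2. \tag{2.9}$$

First take $\omega=\sigma^2$. Then $\omega^2\le\beta^{-1}$ and $|\nabla\omega|\le C\beta^{-1/2}r^{-1}\le C\beta^{-1}$ in $\Omega_1$, so $\|\sigma^2\nabla z\|\le C$. Since $\sigma^2\le\varepsilon^{-1}$, and $r\ge c\varepsilon$ in $\Omega_1$,

$$\|\phi\|_{H^1}\le C\varepsilon^{-1}\big(\|\sigma^2\nabla z\|+\|z/\beta\|\big)\le C\varepsilon^{-1}.$$

As $\|Am\|_{H^1}\le C$, the first two terms on the right of (2.8) are bounded by $C\varepsilon^{-1}$.

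For the last term we set

$$P:=\|\sigma^2Az\|,\qquad Z:=\|\beta^{-1/2}r^{-2}z\|_{L^2(\Omega_1)},$$

and now take $\omega=\sigma|\nabla\sigma|$. Here $\omega^2\le C\sigma^2\beta^{-1/2}r^{-2}$ and $|\nabla\omega|\le C\beta^{-1/2}r^{-2}$, so (2.9) gives $\|\omega\nabla z\|^2\le C(PZ+Z^2)$. By the product rule and $r\le C$,

$$|A\phi-\sigma^4Az|\le C\sigma^2\big(\omega|\nabla z|+\beta^{-1/2}r^{-2}|z|\big).$$

Young's inequality then shows

$$-(Az,A\phi)\le-P^2+CP\big((PZ)^{1/2}+Z\big)\le CZ^2.$$

Finally, $|z|\le\beta+|v|$, Lemma 2.2 and (2.7) imply

$$Z^2\le2\int_{\Omega_1}\beta r^{-4}+C\varepsilon^{-6}\|v\|^2\le C\varepsilon^{-1}+CK^{-3/2}\Lambda.$$

We conclude that

$$\int_{\{\beta\le\delta^2\}}|\lambda|\le C\varepsilon^{-1}+CK^{-3/2}\Lambda. \tag{2.10}$$

*Step 2: the set $\{\beta\ge\delta^2,\ \delta\ge2\varepsilon\}$.* The function $\xi:=\chi(\delta^2/\beta)\,(1-\chi(\delta/\varepsilon))$ equals one on this set and is supported in $\Omega_2:=\{2\beta\ge\delta^2,\ \delta\ge\varepsilon\}$. In $\Omega_2$ we have $r\ge c\delta$ by (2.5). Hence, in $\Omega_2$,

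$$|\nabla\beta|\le C\beta\delta^{-1},\qquad|\nabla\xi|\le C\delta^{-1},\qquad|\nabla(\xi^2/\beta)|\le C\xi\beta^{-1}\delta^{-1},\qquad\beta^{-1}\le2\delta^{-2}.$$

We test $Az=u_\varepsilon-Am$ with $\xi^2\theta/\beta$ and insert $\nabla z=\beta\nabla\theta+\theta\nabla\beta+\nabla v$. At almost every point one of $\nabla\theta$ and $\nabla v$ vanishes, and $a_0z\theta\ge0$. Ellipticity therefore gives

$$\|\xi\nabla\theta\|^2\le C\int_{\Omega_2}\Big(\frac{\xi|\nabla\theta|}{\delta}+\frac{1+|u_\varepsilon|}{\delta^2}+\frac{|\nabla v|}{\delta^3}\Big).$$

We absorb the first term by Young's inequality. Then (2.4), (2.7) and $\Lambda\ge\varepsilon^{-1}$ yield

$$\|\xi\theta\|_{H^1}^2\le C\big(\varepsilon^{-1}+\varepsilon^{-1/2}\|u_\varepsilon\|_{H^1}+\varepsilon^{-5/2}\|v\|_{H^1}\big)\le C\varepsilon^{-1/2}\Lambda^{1/2}.$$

Consequently

$$\int_\Omega\xi|\lambda|=(\lambda,\xi\theta)\le\|\lambda\|_{H^{-1}}\|\xi\theta\|_{H^1}\le C\varepsilon^{-1/4}\Lambda^{3/4}. \tag{2.11}$$

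*Step 3: the strip $\{\delta\le2\varepsilon\}$.* Its measure is at most $C\varepsilon$, so by (2.7)

$$\int_{\{\delta\le2\varepsilon\}}|\lambda|\le CK^{1/4}\varepsilon^{-1/2}\Lambda^{1/2}. \tag{2.12}$$

Adding (2.10)–(2.12), we find that the finite number $T:=\varepsilon\Lambda$ satisfies

$$T\le C\big(1+K^{-3/2}T+T^{3/4}+K^{1/4}T^{1/2}\big).$$

We fix $K$ so that $CK^{-3/2}\le\frac12$ and obtain $T\le C$. This is the first assertion. The second follows from (2.7). $\square$

The functions $\mu_\varepsilon$ will serve as approximate Lagrange multipliers. For $\mu\in L^2(\Omega)$ define the Lagrangian, the duality gap and the defect in the optimal value by

$$L(w,\mu):=J(w)+(\mu,\mathcal Gw-m)-(|\mu|,g),$$

$$E(\mu):=J(u)-\min_wL(w,\mu),\qquad D(\gamma,\eta):=J(u)-J^{\gamma,\eta}(u^{\gamma,\eta}).$$

Feasibility gives $L(u,\mu)\le J(u)$, so $E(\mu)\ge0$.

**Theorem 2.4.** *Let $b_\pm\in C^3(\bar\Omega)$ satisfy (1.1). Then $E(\mu_\varepsilon)\le C\varepsilon$ for $0<\varepsilon\le1$. Moreover, for all $\gamma\ge1$ and $0\le\eta\le1$,*

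$$\tfrac\alpha2\|u-u^{\gamma,\eta}\|^2+\tfrac\gamma2\|v_\eta(y^{\gamma,\eta})\|^2\le D(\gamma,\eta)\le C\big(\gamma^{-1/4}+\eta^{1/2}\big). \tag{2.13}$$

*In particular, $\|u-u^\gamma\|+\|y-y^\gamma\|_{H^1}\le C\gamma^{-1/8}$ and $\|v_0(y^\gamma)\|\le C\gamma^{-5/8}$.*

*Proof.* We have the pointwise inequality

$$\mu(z-m)-|\mu|g\le|\mu|\big(|v_\eta(z)|+\eta\big)\le\tfrac\gamma2v_\eta(z)^2+\tfrac1{2\gamma}\mu^2+\eta|\mu|. \tag{2.14}$$

With $z=y^{\gamma,\eta}$ it implies, for every $\mu\in L^2(\Omega)$,

$$D(\gamma,\eta)\le E(\mu)+\tfrac1{2\gamma}\|\mu\|^2+\eta\|\mu\|_{L^1}. \tag{2.15}$$

By the optimality condition, $u^{\gamma,\eta}$ minimizes $L(\cdot,\lambda)$, and the minimum equals $J(u^{\gamma,\eta})+\gamma\|v\|^2+\eta\|\lambda\|_{L^1}$. Strong convexity and $L(u,\lambda)\le J(u)$ thus give

$$\tfrac\alpha2\|u-u^{\gamma,\eta}\|^2\le E(\lambda^{\gamma,\eta})\le D(\gamma,\eta)-\tfrac\gamma2\|v\|^2. \tag{2.16}$$

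This proves the first inequality in (2.13).

Let $D_\varepsilon:=D(K\varepsilon^{-4},\varepsilon^2)$. By (2.2), the corresponding controls are bounded and their weak limits as $\varepsilon\to0$ are feasible. Weak lower semicontinuity of $J$ shows that $D_\varepsilon\to0$. From (2.15), Theorem 2.3 and (2.16) we get

$$D_\varepsilon\le E(\mu_{\varepsilon/2})+C\varepsilon\le D_{\varepsilon/2}+C\varepsilon.$$

Iteration gives $E(\mu_\varepsilon)\le D_\varepsilon\le C\varepsilon$. The second inequality in (2.13) follows from (2.15) with $\mu=\mu_\varepsilon$ and $\varepsilon=\max\{\gamma^{-1/4},\eta^{1/2}\}$. $\square$

**Remark 2.5.** The order doubles whenever $k\|\lambda^\gamma\|_{L^1}$ stays bounded. Indeed, Lemma 2.1 then gives $\|\lambda^\gamma\|^2\le C\gamma^{1/2}$, and (2.15), (2.16) give $D(\gamma,0)\le D(2\gamma,0)+C\gamma^{-1/2}$. Hence

$$E(\lambda^\gamma)\le C\gamma^{-1/2},\qquad\|u-u^\gamma\|\le C\gamma^{-1/4}.$$

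This applies to constant bounds, for which $k=0$. It also applies under the Slater condition, with $C$ depending on $\hat u$ and $\tau$, because then $\tau\|\lambda^\gamma\|_{L^1}\le(\lambda^\gamma,y^\gamma-\mathcal G\hat u)=(J'(u^\gamma),\hat u-u^\gamma)$.

## 3 Finite element error analysis for (1.3)

From now on $d=2,3$, and $\Omega$ is either a convex polygon or polyhedron, or has a smooth boundary. Let $\mathcal T_h$, $h\le\frac13$, be quasi-uniform triangulations of $\Omega$ with nodes $x_i$. For a smooth boundary we use curved elements that fit $\partial\Omega$ exactly [1], and "linear" refers to the reference element. Let $X_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. The nodal interpolant $I_h$ includes the boundary nodes. The discrete solution operator $\mathcal G_h:L^2(\Omega)\to X_h$ is given by $a(\mathcal G_hf,\phi_h)=(f,\phi_h)$ for all $\phi_h\in X_h$.

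Besides the usual interpolation and inverse inequalities, we use the following standard facts.

(a) By $H^2$ regularity [2],

$$\|\mathcal Gf-\mathcal G_hf\|+h\|\mathcal Gf-\mathcal G_hf\|_{H^1}\le Ch^2\|f\|. \tag{3.1}$$

(b) The $L^2$-projection $\Pi_h$ onto $X_h$ is bounded in $L^\infty(\Omega)$ uniformly in $h$ [9].

As in [13], only the state equation is discretized. With $J_h(w):=\frac12\|\mathcal G_hw-y_0\|^2+\frac\alpha2\|w\|^2$ we consider

$$V_h:=\min_{w\in L^2(\Omega)}\Big\{J_h(w)+\tfrac\gamma2\|v_{\eta,h}(\mathcal G_hw)\|^2\Big\}, \tag{3.2}$$

where $v_{\eta,h}$ is defined like $v_\eta$, with $I_hb_\pm$ in place of $b_\pm$. The solution is $u_h=u_h^{\gamma,\eta}$. We write $y_h=\mathcal G_hu_h$ and $v_h=v_{\eta,h}(y_h)$. Then

$$\alpha u_h+\mathcal G_h(y_h-y_0+\gamma v_h)=0, \tag{3.3}$$

so $u_h\in X_h$.

A function in $X_h$ has zero penalty if it satisfies the widened bounds at the nodes. This is the case for $I_hy$, which by the inverse inequality is the discrete state of a control of norm at most $C\|y\|_{H^2}$. Hence $\|u_h\|\le C$. It also follows that, for fixed $h$ and $\gamma\to\infty$, $u_h^\gamma$ tends to the solution of the nodally constrained scheme of [8]. Since $\|y-y_h\|_{H^1}\le C(h+\|u-u_h\|)$, we state the estimates for the controls only.

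### 3.1 Estimate for $\|u-u_h^\gamma\|$ with arbitrary bounds

The following lemma works with any $\mu$ in place of an exact multiplier.

**Lemma 3.1.** *For every $\mu\in L^2(\Omega)$,*

$$\|u-u_h\|^2+\gamma\|v_h\|^2\le C\Big((V_h-J(u))^++E(\mu)+h^2+(\gamma^{-1}+h^4)\|\mu\|^2+\int_\Omega|\mu|\big(\eta+h^2+|y-\mathcal G_hu|\big)\Big).$$

*Proof.* Let $L_h(w):=J_h(w)+(\mu,\mathcal G_hw-I_hm)-(|\mu|,I_hg)$. The discrete analogue of (2.14), with $\gamma/2$ in place of $\gamma$, gives

$$L_h(u_h)\le V_h-\tfrac\gamma4\|v_h\|^2+\gamma^{-1}\|\mu\|^2+\eta\|\mu\|_{L^1}.$$

On the other hand, strong convexity gives

$$L_h(u_h)\ge L_h(u)+\tfrac\alpha4\|u-u_h\|^2-\alpha^{-1}\|L_h'(u)\|^2.$$

By (3.1), the interpolation estimate for $b_\pm$, and $L(u,\mu)\ge J(u)-E(\mu)$,

$$L_h(u)\ge J(u)-E(\mu)-Ch^2-\int_\Omega|\mu|\big(Ch^2+|y-\mathcal G_hu|\big).$$

The quadratic functional $L(\cdot,\mu)$ has a bounded Hessian, and its value at $u$ exceeds its minimum by at most $E(\mu)$. Its gradient at $u$ therefore has norm at most $CE(\mu)^{1/2}$. As $\mathcal G$ and $\mathcal G_h$ are self-adjoint, (3.1) yields

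$$\|L_h'(u)\|\le CE(\mu)^{1/2}+Ch^2(1+\|\mu\|).$$

The four displayed inequalities combine to give the claim. $\square$

**Theorem 3.2.** *Let $b_\pm\in C^3(\bar\Omega)$ satisfy (1.1) and let $\eta=0$. Then for all $\gamma\ge1$*

$$\|u-u_h^\gamma\|+\gamma^{1/2}\|v_h\|\le C\big(\gamma^{-1/8}+\gamma^{1/2}h^2\big). \tag{3.4}$$

*In particular, $\gamma=h^{-16/5}$ gives $\|u-u_h^\gamma\|\le Ch^{2/5}$.*

*Proof.* We have $\|v_{0,h}(\mathcal G_hu)\|\le Ch^2$ by (3.1) and interpolation. Inserting $w=u$ in (3.2) thus gives $V_h\le J(u)+C(h^2+\gamma h^4)$. The integral in Lemma 3.1 is at most $Ch^2\|\mu\|$. Therefore

$$\|u-u_h^\gamma\|^2+\gamma\|v_h\|^2\le C\big(E(\mu)+\gamma^{-1}+\gamma h^4+(\gamma^{-1}+h^4)\|\mu\|^2\big).$$

Take $\mu=\mu_\varepsilon$ with $\varepsilon=\gamma^{-1/4}$. Then $E(\mu)\le C\gamma^{-1/4}$ and $\|\mu\|^2\le C\gamma^{3/4}$, and (3.4) follows. $\square$

**Remark 3.3.** In the situation of Remark 2.5, the choice $\mu=\lambda^\gamma$ gives $\|u-u_h^\gamma\|\le C(\gamma^{-1/4}+\gamma^{1/2}h^2)$. This covers the second example of [13], where the bound is zero. It proves estimate (4.31) of that paper for this example whenever $\gamma\le h^{-3}$, which includes the choice $\gamma=h^{-2}$ proposed there. For $\gamma=h^{-8/3}$ the order improves to $h^{2/3}$.

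### 3.2 Estimates that are uniform in $\gamma$

In this subsection we assume in addition that

$$\|\mathcal Gf-\mathcal G_hf\|_{L^\infty}\le C_\infty\rho_h\|f\|_{L^\infty},\qquad\rho_h:=h^2|\log h|^2. \tag{3.5}$$

This follows, with $q$ proportional to $|\log h|$, from two properties: the Ritz projection has norm $O(|\log h|)$ in $L^\infty$, and $\|\mathcal Gf\|_{W^{2,q}}\le Cq\|f\|_{L^q}$ for $q\ge2$. Both hold, for instance, for $A=-\Delta$ on a rectangle or a rectangular box. The first is proved in [18, 16], and the second follows from the Calderón-Zygmund inequality by odd reflection.

Lemma A.1 shows that $\|u\|_{L^\infty}\le C$, so (3.5) can be applied to $f=u$. We put $C_0:=\max\{1,C_\infty\|u\|_{L^\infty}\}$.

**Theorem 3.4.** *Let $b_\pm\in C^3(\bar\Omega)$ satisfy (1.1), assume (3.5), and let $\gamma\ge1$.*

*(i) If $C_0\rho_h\le\eta\le1$, then*

$$\|u-u_h^{\gamma,\eta}\|\le C\big(\gamma^{-1/8}+\eta^{1/4}\big).$$

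*(ii) If $b_-<b_+$ in $\bar\Omega$ and $\eta=0$, then, with $C$ depending also on $\min g$,*

$$\|u-u_h^\gamma\|\le C\big(\gamma^{-1/8}+h^{1/2}|\log h|^2\big).$$

*Proof.* We have $|y-\mathcal G_hu|\le C_0\rho_h$ and $h^2\le\rho_h\le1$. We apply Lemma 3.1 with $\mu=\mu_\varepsilon$ and $\varepsilon=\max\{\gamma^{-1/4},\eta^{1/2},\rho_h^{1/2}\}$. Both bounds of Theorem 2.3, together with Theorem 2.4, give

$$\|u-u_h\|^2\le C\big((V_h-J(u))^++\gamma^{-1/4}+\eta^{1/2}+\rho_h^{1/2}\big). \tag{3.6}$$

In case (i), $\mathcal G_hu$ satisfies the widened bounds at all nodes. Hence $V_h\le J_h(u)\le J(u)+Ch^2$, and the claim follows.

In case (ii), let $m_h\in X_h$ agree with $m$ at the interior nodes, and define $w_h\in X_h$ by $\mathcal G_hw_h=m_h$. The difference $I_hm-m_h$ is bounded and is supported in the union $S_h$ of the elements touching $\partial\Omega$, where $|S_h|\le Ch$. Splitting $m_h=m+(I_hm-m)+(m_h-I_hm)$ and using inverse inequalities, we get

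$$|(w_h,\phi_h)|=|a(m_h,\phi_h)|\le C\|\phi_h\|+Ch^{-2}\|\phi_h\|_{L^1(S_h)}\qquad\forall\phi_h\in X_h.$$

The choices $\phi_h=w_h$ and $\phi_h=\Pi_hu$ give $\|w_h\|\le Ch^{-3/2}$ and $|(w_h,u)|\le Ch^{-1}$.

Set $t:=\min\{1,C_0\rho_h/\min g\}$ and $\tilde u:=(1-t)u+tw_h$. At the interior nodes,

$$|\mathcal G_h\tilde u-m|=(1-t)|\mathcal G_hu-m|\le(1-t)(g+C_0\rho_h)\le g.$$

At the boundary nodes the bounds hold by (1.1). Thus $\tilde u$ has zero penalty, and

$$V_h\le J_h(\tilde u)\le J(u)+C\big(h^2+th^{-1}+t^2h^{-3}\big)\le J(u)+Ch|\log h|^4.$$

Now (3.6) completes the proof. $\square$

## 4 Sharpness and parameter selection

We now show by explicit examples that the exponents above cannot be improved, and that a restriction on the control operator is needed. The constants in this section may depend on the particular data.

**Example 1.** Let $\Omega=(0,1)^2$, $A=-\Delta$, $y_0=0$, $\alpha>0$ and

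$$b_+=b:=-x_1(1-x_1)x_2(1-x_2).$$

Let $b_-\le b$ be any function in $C^3(\bar\Omega)$. The solution of (1.2) is

$$y=b,\qquad u=-2x_1(1-x_1)-2x_2(1-x_2).$$

Indeed, for feasible $w$ the function $e=\mathcal Gw-b\in H^2(\Omega)\cap H_0^1(\Omega)$ is nonpositive, so its outward normal derivative is nonnegative. As $-\Delta u=-8$, Green's formula gives

$$(J'(u),w-u)=(b-8\alpha,e)-\alpha\int_{\partial\Omega}u\,\partial_\nu e\ge0.$$

The trace of $u$ does not vanish. Hence there is no measure-valued multiplier, since such a multiplier would force $u\in W_0^{1,q}(\Omega)$ for $q<2$.

We use the uniform square grid of width $h=1/n$. Let $H\le1$ be an integer multiple of $h$ and put

$$s(x):=\operatorname{sign}\big(\sin(\pi x_1/H)\sin(\pi x_2/H)\big).$$

The triangulation $\mathcal T_{h,H}$ is obtained by cutting each cell along its diagonal of slope $s$. Thus the diagonals alternate on blocks of width $H$. The case $H=h$ is the union-jack mesh.

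**Theorem 4.1.** *In Example 1 the following holds for all sufficiently small $h$.*

*(i) For all $\gamma\ge1$ we have $\|u-u^\gamma\|\ge c\gamma^{-1/8}$. On every mesh $\mathcal T_{h,H}$,*

$$\|u-u_h^\gamma\|\ge c\gamma^{-1/8}\quad\text{for }1\le\gamma\le h^{-16/5},\qquad\inf_{\phi_h\in X_h}\|u-\phi_h\|\ge ch^{1/2}.$$

*Suppose in addition that $b_-=b_+$ on some open square in $\Omega$.*

*(ii) For $H=h\lceil h^{-1/5}\rceil$,*

$$\inf_{\gamma\ge1}\|u-u_h^\gamma\|\ge ch^{2/5}.$$

*(iii) For $H=h$, we have $u_h^{\gamma(h)}\to u$ in $L^2(\Omega)$ as $h\to0$ if and only if $\gamma(h)\to\infty$ and $\gamma(h)h^4\to0$. The nodally constrained controls do not converge to $u$ in $L^2(\Omega)$.*

*Proof.* (i) The trace and interpolation inequalities give $\|e\|_{L^2(\partial\Omega)}^4\le C\|e\|^3\|e\|_{H^2}$ for $e\in H^2(\Omega)$. Since $u$ is smooth with nonzero trace, it follows that

$$\|u-\mathcal GF\|\ge c(1+\|F\|)^{-1/3}\qquad\forall F\in L^2(\Omega). \tag{4.1}$$

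We have $u^\gamma=\mathcal GF$ for $F=-(y^\gamma+\lambda^\gamma)/\alpha$, and $\|F\|\le C\gamma^{3/8}$ by Theorem 2.4. This proves the first bound.

Likewise $u_h^\gamma=\mathcal G_hF$ for $F=-(y_h+\gamma v_h)/\alpha$. If $\gamma\le h^{-16/5}$, then (3.4) gives $\|F\|\le C\gamma^{3/8}$. By (4.1) and (3.1),

$$\|u-u_h^\gamma\|\ge c\gamma^{-1/8}-Ch^2\gamma^{3/8}\ge(c-Ch^{2/5})\gamma^{-1/8}.$$

For $\phi_h\in X_h$, the inverse trace inequality gives $\|I_hu-\phi_h\|\ge ch^{1/2}\|I_hu\|_{L^2(\partial\Omega)}$. Together with $\|u-I_hu\|\le Ch^2$ this proves the last bound.

*Preparation for (ii) and (iii).* Let $\gamma\ge h^{-16/5}$ and put

$$\tau:=\|u-u_h^\gamma\|,\qquad e_h:=y_h-I_hb.$$

Choose an open square $Q$ whose closure lies in the square where $b_-=b_+$. For small $h$ we have $v_h=e_h$ on $Q$, so (3.4) yields

$$\|e_h\|_{L^2(Q)}\le C(\gamma^{-5/8}+h^2)\le Ch^2. \tag{4.2}$$

Whatever the diagonals, the stiffness matrix is that of the five-point Laplacian $\Delta_h$. That is,

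$$a(\psi_h,\phi_h)=-h^2\sum_i(\Delta_h\psi_h)(x_i)\,\phi_h(x_i)$$

for continuous piecewise linear $\psi_h$ and $\phi_h\in X_h$, where the sum runs over the interior nodes. Since $b$ and $u$ are quadratic in each variable, $-\Delta_hb=u$ and $-\Delta_hu=-8$.

Let $\phi_h\in X_h$ be supported in $Q$. By (3.3), $\gamma(e_h,\phi_h)=-\alpha\,a(u_h,\phi_h)-(y_h,\phi_h)$. We split $u_h=(u_h-I_hu)+I_hu$, and let $\Delta_h$ act on $\phi_h$ in the first part and on $I_hu$ in the second. With $|F|_h^2:=h^2\sum_iF(x_i)^2$ and $h^2|\Delta_h\phi_h|_h\le C\|\phi_h\|$, this gives

$$\gamma|(e_h,\phi_h)|\le C\big(\tau|\Delta_h\phi_h|_h+\|\phi_h\|\big). \tag{4.3}$$

The load vector, in contrast, does depend on the diagonals. In the integral of $I_hF$ over a cell, the ends of the diagonal have weight $(\frac14+\frac1{12})h^2$ and the other two corners have weight $(\frac14-\frac1{12})h^2$. Hence

$$\int_\Omega I_hF=h^2\sum_iF(x_i)+\frac{h^2}{12}\int_\Omega s\,\partial_{x_1}\partial_{x_2}F\qquad\forall F\in C_c^2(\Omega). \tag{4.4}$$

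Fix $0\le\zeta\in C_c^\infty(Q)$ with $\zeta\not\equiv0$, and let

$$\phi:=\zeta\cos(\pi x_1/H)\cos(\pi x_2/H),\qquad\psi:=-\Delta_h\phi.$$

Here $\Delta_h$ is applied at every point, so $\psi$ is smooth. For $j\le2$ we have $|\nabla^j\phi|\le CH^{-j}$ and $|\nabla^j\psi|\le CH^{-2-j}$. Interpolating $uI_h\phi$ elementwise gives $|uI_h\phi-I_h(u\phi)|\le Ch^2H^{-1}$. By (4.4) with $F=u\phi$,

$$R:=(u,I_h\phi)-a(I_hb,I_h\phi)=\frac{\pi^2h^2}{12H^2}\int_\Omega u\zeta\,\Big|\sin\frac{\pi x_1}H\sin\frac{\pi x_2}H\Big|+O(h^2H^{-1}).$$

As $H\to0$, the integral tends to $4\pi^{-2}\int_\Omega u\zeta<0$. The discrete state equation gives $a(e_h,I_h\phi)=(u_h-u,I_h\phi)+R$. For small $H$ we therefore have

$$ch^2H^{-2}\le C\tau+|S|,\qquad S:=a(e_h,I_h\phi)=h^2\sum_ie_h(x_i)\psi(x_i). \tag{4.5}$$

(ii) By (i), only $\gamma\ge h^{-16/5}$ remains to be treated, and then $\gamma\ge H^{-4}$. Inequality (4.3) gives

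$$|(e_h,I_h\psi)|\le C\gamma^{-1}(\tau H^{-4}+H^{-2})\le C(\tau+H^2).$$

We compare this quantity with $S$. The nodal basis functions $\varphi_i$ satisfy

$$(\varphi_i,I_h\psi)=\psi(x_i)\int_\Omega\varphi_i+O(h^3H^{-3}).$$

By the weights above, $\int_\Omega\varphi_i=h^2$ unless $x_i$ is a corner of a block. There are $O(H^{-2})$ such corners, and at these $\int_\Omega\varphi_i=O(h^2)$. The Cauchy-Schwarz inequality and (4.2) thus yield

$$|S-(e_h,I_h\psi)|\le ChH^{-3}\|e_h\|_{L^2(Q)}\le Ch^3H^{-3}.$$

Since $h^{4/5}\le H\le2h^{4/5}$, inequality (4.5) becomes $ch^{2/5}\le C(\tau+h^{8/5}+h^{3/5})$. This proves (ii).

(iii) Sufficiency follows from Theorem 3.2, and (i) shows that $\gamma(h)\to\infty$ is necessary. Suppose that $\gamma\ge c_0h^{-4}$ for some $c_0>0$ along a sequence $h\to0$. Choose $0\le\tilde\zeta\in C_c^\infty(Q)$ equal to one near $\operatorname{supp}\zeta$, and let $\phi_h=I_h(\tilde\zeta e_h)$. By (4.2),

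$$\|\phi_h\|\le Ch^2,\qquad|\Delta_h\phi_h|_h\le C,\qquad\|\phi_h-\tilde\zeta e_h\|\le Ch^3.$$

Hence (4.3) gives $\int_\Omega\tilde\zeta e_h^2\le Ch^4(\tau+h)$. As $|\psi|\le Ch^{-2}$, we obtain $|S|\le C(\tau+h)^{1/2}$. By (4.5) with $H=h$, the error $\tau$ stays bounded away from zero. This holds uniformly for $\gamma\ge c_0h^{-4}$, and so also in the limit $\gamma\to\infty$. $\square$

**Example 2.** The analysis in [13] admits a general bounded control operator $B:U\to L^2(\Omega)$. Without a constraint qualification, no algebraic rate holds in that generality, even for smooth data.

Let $0\in\Omega$ and let $0\le\varphi\in C_c^\infty(\Omega)$ equal $\exp(-|x|^{-2})$ near the origin. Take $U=\mathbb R$, $Bw=wA\varphi$, and the single bound $b_+=(1+|x|^2)\varphi$. The state is $w\varphi$, and the feasible set is $\{w\le1\}$. Let $y_0$ be a multiple of $\varphi$ so large that $J'(1)<0$. Then $u=1$ and $u^\gamma=1+t_\gamma$ with $0<t_\gamma\to0$. For large $\gamma$ the optimality condition gives

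$$c\le-J'(u^\gamma)=\gamma\int_\Omega(t_\gamma-|x|^2)^+\varphi^2\le C\gamma\exp(-2/t_\gamma).$$

Therefore $|u-u^\gamma|\ge c/\log\gamma$.

**Parameter selection.** In the setting of Section 3 we arrive at the following rules.

| Bounds | Further assumption | Parameters | Error in the control |
|---|---|---|---|
| arbitrary | none | $\gamma=h^{-16/5}$, $\eta=0$ | $O(h^{2/5})$ |
| $b_-<b_+$ in $\bar\Omega$ | (3.5) | $\gamma\ge h^{-4}$, $\eta=0$ | $O(h^{1/2}\lvert\log h\rvert^2)$ |
| arbitrary | (3.5), $h$ small | $\gamma\ge h^{-4}$, $\eta=C_0\rho_h$ | $O(h^{1/2}\lvert\log h\rvert^{1/2})$ |

By Theorem 4.1(ii), the first order is the best that any rule for $\gamma$ can guarantee on quasi-uniform meshes when $\eta=0$. By Theorem 4.1(i), the other two orders are optimal up to logarithms among all methods whose controls lie in $X_h$. These are worst-case statements, and particular data or meshes may behave better.

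## Conclusions

For controls acting on the whole domain, homogeneous Dirichlet conditions and $C^3$ bounds, feasibility alone implies the sharp regularization order $\gamma^{-1/8}$. Exact multipliers are replaced by approximate ones, whose mass grows at most like the inverse of their accuracy.

The two ways in which the Slater condition can fail affect the discretization differently. Under (3.5), a bound that touches only the boundary data leaves convergence uniform for large $\gamma$. Bounds that coincide on an open set can make the nodally constrained scheme fail, and convergence is restored by limiting $\gamma$ or, under (3.5), by widening the bounds. We have not treated Neumann conditions or additional control constraints, and we do not know whether the logarithms in Theorem 3.4 are needed.

## A Boundedness of the optimal control

Under the Slater condition, boundedness of the control was proved in [6]; see [4] for interior estimates for plates. The proof below combines the maximum principle with the Lavrentiev regularization of [17].

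**Lemma A.1.** *If $d\le3$ and $b_\pm\in C^3(\bar\Omega)$ satisfy (1.1), then $\|u\|_{L^\infty}\le C$.*

*Proof.* For $t>0$ let $u_t$ minimize $J$ subject to $b_-\le(\mathcal G+t)w\le b_+$, and put $y_t=\mathcal Gu_t$. The control $w_t=(I+tA)^{-1}u$ satisfies $(\mathcal G+t)w_t=y$, so it is admissible, and $w_t\to u$ as $t\to0$. Hence $\limsup J(u_t)\le J(u)$. Weak limits of $u_t$ are feasible for (1.2), and therefore $u_t\rightharpoonup u$. It suffices to bound $u_t$ uniformly for small $t$.

Since $\mathcal G+t$ is an isomorphism of $L^2(\Omega)$, there is a multiplier $\mu\in L^2(\Omega)$ with

$$\alpha u_t+\mathcal G(y_t-y_0)+\mathcal G\mu+t\mu=0,\qquad y_t+tu_t=b_-\ \text{ a.e. in }\{\mu<0\}.$$

For $d\le3$ the operator $\mathcal G$ maps $L^2$ boundedly into $L^\infty$, so $\|\mathcal G(y_t-y_0)\|_{L^\infty}\le k_0$ with $k_0\le C$.

The function $\omega=y_t-b_-+tk$ satisfies $\omega+tA\omega\ge t(k-Ab_-)\ge0$ in $\Omega$ and $\omega\ge0$ on $\partial\Omega$. By the weak maximum principle, $\omega\ge0$. On $\{\mu<0\}$ it follows that

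$$u_t=(b_--y_t)/t\le k,\qquad\mathcal G\mu\ge-k_1,\qquad k_1:=\alpha k+k_0.$$

Thus $\phi:=(\mathcal G\mu+k_1)^-\in H_0^1(\Omega)$ vanishes where $\mu<0$, and

$$0\le(\mu,\phi)=a(\mathcal G\mu,\phi)\le-a(\phi,\phi).$$

So $\mathcal G\mu\ge-k_1$ in all of $\Omega$. On $\{\mu\ge0\}$ this gives $\alpha u_t\le k_0+k_1$. Altogether $u_t\le k+2k_0/\alpha$ a.e. in $\Omega$. The lower bound follows by symmetry. $\square$
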